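# Sharp Training-Time-Free Generalisation Bounds for Graph Neural Networks with Histogram Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft semi-supervised learning (SSL), a graph neural network (GNN) predicts a histogram at each vertex, and the Wasserstein distance is a natural loss. The existing stability bound for a one-layer network with this loss grows exponentially with the number of iterations and linearly with the number of bins $F$. It is proved for scalar features and a modified gradient. In the same setting, we bound the generalisation gap by
$$12D\sqrt{\log(eF)/m}+D\sqrt{\log(1/\delta)/(2m)},$$
where $m$ is the sample size, $D$ the diameter of the bins and $1-\delta$ the confidence. The bound holds for all parameters at once, so it is independent of the optimiser, the training time, the weight norms and the graph spectrum. Stochastic gradient descent (SGD) itself can attain this order. We also determine the optimal uniform rate for every rank $r$ of the propagated features: $\log(eF)$ becomes $F$ for $r=2,3$ and $rF\log F$ for $r\ge4$.

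## 1 Introduction

Graph convolutional networks (Kipf & Welling, 2017) are a standard tool for predicting vertex labels. The paper *Graph Neural Networks for Soft Semi-Supervised Learning on Hypergraphs*, cited here as [DHN], extends them to histogram labels. Its Theorem 1 treats one layer, scalar features and bins on a line. With the constants of its Equations 7 and 9 restored, it bounds the gap after $T$ iterations by
$$2\beta_m+(4m\beta_m+D)\sqrt{\frac{\log(1/\delta)}{2m}},\qquad \beta_m=\frac{FD}{3m}\Big[\big(1+\tfrac32\eta DL_\sigma g_\lambda^2\big)^T-1\Big].\tag{1}$$
Here $\eta$ is the step size, $L_\sigma$ is a Lipschitz constant of the softmax, and $g_\lambda$ is controlled by the graph spectrum.

However, with the other quantities fixed, (1) is vacuous after $O(\log m)$ iterations. Its proof also discards part of the gradient ([DHN], Equations 18–20), so it does not cover ordinary SGD. We remove both restrictions by studying the geometry of the softmax. Our contributions are the following.

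- In the setting of (1), we remove all dependence on $T$, $\eta$ and the spectrum, and reduce the factor $F$ to $\sqrt{\log(eF)}$. The result covers every training algorithm and every tree metric on the bins (Section 4).
- We extend the bound to features of any rank. The dependence on $F$ changes twice, at rank two and at rank four (Section 4).
- We prove matching lower bounds at every rank. At rank one, the lower bound also holds for SGD (Section 5).

## 2 Related Work

**Generalisation of GNNs:** Bound (1) adapts the stability analysis of Verma & Zhang (2019), which Yang et al. (2024) extend to deep networks. Tang & Liu (2023) obtain polynomial or logarithmic growth in $T$, assuming step sizes of order $1/t$, bounded weights and Hölder-continuous gradients. The Wasserstein loss has discontinuous gradients. Norm-free VC bounds for smooth networks (Karpinski & Macintyre, 1997; Scarselli et al., 2018) are polynomial in the number of parameters, and so cannot give a rate logarithmic in $F$.

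**Wasserstein and multiclass losses:** Frogner et al. (2015) bound the Wasserstein risk by the Rademacher complexity of the logits, with a factor depending on $F$. Maurer (2016) and Lei et al. (2019) improve the dependence on the number of outputs for Lipschitz losses. These bounds grow with the weight norm and are infinite for the class considered here.

**Geometric counting:** For hard decisions, the order $dk\log k$ is known for unions of $k$ half-spaces (Csikós et al., 2019) and for $k$-prototype rules (Anthony, 2026) in dimension $d\ge4$. Our high-rank bounds use the same hyperplane counting, and adapt the dyadic rectangles of Pach & Tardos (2013). Crossing-free partitions with a given number of parts are counted by Ge et al. (2026), and we claim no novelty for our Lemma 3. Ordering random weights to obtain short candidate lists is an idea from Har-Peled & Raichel (2015). The main new steps here are the rank-one bound, the rank-three bound and the SGD lower bound.

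## 3 Method

### 3.1 The one-layer network

Let $V$ be the vertex set, $K$ any graph or hypergraph filter, and $X\in\mathbb R^{|V|\times d}$ the feature matrix. Write $a_x$ for row $x$ of $KX$. The network is
$$f(x,\Theta)=\operatorname{softmax}(\theta_1\cdot a_x,\dots,\theta_F\cdot a_x),\qquad \Theta=(\theta_1,\dots,\theta_F),\quad F\ge2.$$
The parameters are unrestricted. The directed hypergraph model in Section 5.3 of [DHN] also has this form. Put $r=\operatorname{rank}(KX)\ge1$. After a change of basis, we take $a_x,\theta_j\in\mathbb R^r$.

### 3.2 The supervised loss

Let $W(p,y)$ be the optimal transport cost between histograms, for a cost matrix with entries in $[0,D]$. The cost is a *line metric* if it equals $|b_j-b_k|$, where $0=b_1\le\dots\le b_F=D$. This is the assumption of [DHN]. More generally, it is a *tree metric* if it is the path distance between bins placed on a weighted tree.

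For an i.i.d. sample $S=((x_i,y_i))_{i\le m}$, define
$$R(\Theta)=\mathbb E\,W(f(x,\Theta),y),\qquad R_{\rm emp}(\Theta)=\frac1m\sum_iW(f(x_i,\Theta),y_i).$$

## 4 Theoretical Analysis: Generalisation Error Bound

Fix a sample, let $\varepsilon_i$ be independent uniform signs, and put
$$\mathfrak R=\mathbb E_\varepsilon\sup_\Theta\sum_{i=1}^m\varepsilon_iW(f(x_i,\Theta),y_i).$$
We bound $\mathfrak R$ at rank one and then at higher ranks, and combine the estimates in Theorem 1. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 4.1 Rank-one bound

For a nonnegative sequence $g_1,\dots,g_m$, let $U(g)=\sum_i(g_i-g_{i-1})_+$, with $g_0=0$. The functional $U$ is subadditive and positively homogeneous. The next lemma uses a reflected walk, a device familiar from truncated variation (Łochowski & Miłoś, 2013).

**Lemma 1** *Fix $Y_1,\dots,Y_m\ge0$ and $\lambda>0$. There is a random variable $Z(\varepsilon)$ with $\mathbb EZ\le\sum_iY_i/(2\lambda)$ such that every nonnegative sequence $g$ satisfies*
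$$\sum_i\varepsilon_i\min(g_i,Y_i)\le\lambda U(g)+Z.$$

*Proof.* Fix $t\ge0$ and put $\zeta_i=\varepsilon_i\mathbf 1[t<Y_i]$. Let $s_0=0$, let $s_i$ be the projection of $s_{i-1}+\zeta_i$ onto $[0,\lambda]$, and let $o_i=(s_{i-1}+\zeta_i-\lambda)_+$. Then
$$\zeta_i\le s_i-s_{i-1}+o_i,\qquad s_i^2+2\lambda o_i\le(s_{i-1}+\zeta_i)^2.$$
Taking expectations in the second inequality and summing gives $2\lambda\,\mathbb E\sum_io_i\le\sum_i\mathbf 1[t<Y_i]$. Summing the first over each maximal interval of $\{i:g_i>t\}$ gives
$$\sum_i\zeta_i\mathbf 1[t<g_i]\le\lambda\sum_i\mathbf 1[g_{i-1}\le t<g_i]+\sum_io_i.$$
Integrate over $t$, and take $Z=\int_0^\infty\sum_io_i\,dt$. ∎

**Proposition 1** *For $r=1$ and any tree metric, $\mathfrak R\le6D\sqrt{m\log(eF)}$.*

*Proof.* Put $H=\log(eF)$ and order the sample so that $a_{x_1}\le\dots\le a_{x_m}$. The function $p_j(a)=e^{a\theta_j}/\sum_ke^{a\theta_k}$ is log-concave, hence unimodal. Its values along the sample therefore satisfy $U(p_j)\le\sup_ap_j(a)$.

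If $\theta_j$ is the $k$th largest parameter, then $p_j(a)\le1/k$ for $a\ge0$, and $p_j(a)\le1/(F+1-k)$ for $a\le0$. Thus, for every $\Theta$,
$$\sum_jU(p_j)\le2\sum_{k=1}^F\frac1k\le2H.\tag{2}$$

Root the tree at a bin. For an edge $e$ of length $h_e$, let $P_{e,i}$ and $Y_{e,i}$ be the masses that $f(x_i,\Theta)$ and $y_i$ place below $e$. The tree formula for transport (Evans & Matsen, 2012) reads
$$W(f(x_i,\Theta),y_i)=\sum_eh_e|P_{e,i}-Y_{e,i}|=\sum_eh_e\big(P_{e,i}+Y_{e,i}-2\min(P_{e,i},Y_{e,i})\big).\tag{3}$$
Every bin has depth at most $D$. Together with (2), this gives
$$\sum_eh_eP_{e,i}\le D,\qquad\sum_eh_eY_{e,i}\le D,\qquad\sum_eh_eU(P_e)\le2DH.$$

Consider the three terms on the right of (3). For the first, apply Lemma 1 with $g=\sum_eh_eP_e$ and $Y_i=D$. Its contribution to $\mathfrak R$ is at most $2\lambda DH+mD/(2\lambda)$. The second does not depend on $\Theta$ and contributes zero. For the third, apply Lemma 1 to each edge with signs $-\varepsilon_i$. Its contribution is at most twice the bound for the first. Hence
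$$\mathfrak R\le3D\big(2\lambda H+m/(2\lambda)\big),$$
and $\lambda=\frac12\sqrt{m/H}$ finishes the proof. ∎

### 4.2 Higher-rank bounds

A softmax is the law of a hard maximiser whose scores have random Gumbel offsets. Counting these maximisers gives a general estimate, proved in Appendix A.2.

**Proposition 2** *For every $r$ and every cost matrix with entries in $[0,D]$, $\mathfrak R\lesssim D\sqrt{mrF\log F}$.*

Up to rank three, the logarithm can be removed. The difficulty is that the offsets create a three-dimensional cell decomposition, in which quadratically many pairs of cells can be adjacent. In Appendix A.3 we insert the bins in decreasing order of their offsets. The possible new winners are then described by planar partitions of small expected complexity.

**Proposition 3** *For $r\le3$ and any line metric, $\mathfrak R\lesssim D\sqrt{mF}$.*

### 4.3 Putting everything together

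**Lemma 2** *Suppose $\mathfrak R\le B$ for every sample, and let $\Phi=\sup_\Theta(R-R_{\rm emp})$. Then $\mathbb E\Phi\le2B/m$, and with probability at least $1-\delta$,*
$$\Phi\le2B/m+D\sqrt{\log(1/\delta)/(2m)}.$$
*The same holds if the labels are fixed, $S$ is a uniform $m$-subset of $V$, and $R$ is the average loss over $V$.*

*Proof.* In the i.i.d. case, symmetrisation gives $\mathbb E\Phi\le2B/m$. Changing one observation changes $\Phi$ by at most $D/m$. McDiarmid's inequality, in exponential form, gives $\mathbb Ee^{t\Phi}\le\exp(2tB/m+t^2D^2/(8m))$ for $t>0$. Chernoff's bound completes this case.

For the second case we use the comparison of Hoeffding (1963). Draw $m$ vertices with replacement, and extend the set drawn uniformly to an $m$-set $S$. Then $S$ is uniform, and given $S$, each of its vertices has expected multiplicity one. Both $\Phi$ and $e^{t\Phi}$ are convex in the multiplicities, so Jensen's inequality transfers both estimates. ∎

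Define
$$\kappa(r,F)=\begin{cases}\log(eF),&r=1,\\ F,&r=2,3,\\ rF\log F,&r\ge4.\end{cases}$$
Lemma 2 and Propositions 1–3 give the main result.

**Theorem 1** *Take any filter, features, line metric and data distribution, and any $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\Theta$,*
$$R(\Theta)-R_{\rm emp}(\Theta)\le c_0D\sqrt{\frac{\kappa(r,F)}m}+D\sqrt{\frac{\log(1/\delta)}{2m}},\tag{4}$$
*where $c_0$ is an absolute constant. For $r=1$, one may take $c_0=12$ and any tree metric. With $rF\log F$ in place of $\kappa$, any cost matrix with entries in $[0,D]$ is allowed. All these statements also hold for sampling without replacement, as in Lemma 2.*

In particular, (4) bounds $\mathbb E_A[R(A_S)-R_{\rm emp}(A_S)]$ for every training algorithm $A$. This includes SGD and the modified update of [DHN], with any step sizes and stopping rule.

## 5 Optimality

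The first result shows that each case of $\kappa$ is necessary. It is proved in Appendix A.4.

**Theorem 2** *Let $r,m\ge1$, let the $F\ge2$ bins be equally spaced, and let $K$ have rank at least $m$. Put $\Delta=D\min\{1,\sqrt{\kappa(r,F)/m}\}$. There are $r$-dimensional features with the following properties.*

*(a) For some distribution, $R$ is constant in $\Theta$ and $\mathbb E\sup_\Theta(R-R_{\rm emp})\gtrsim\Delta$.*

*(b) For every learning algorithm $A$, whether or not it outputs a GNN, some distribution gives $\mathbb ER(A_S)-\inf_\Theta R(\Theta)\gtrsim\Delta$.*

The expected excess risk of an approximate empirical risk minimiser is at most $\mathbb E\Phi$ plus its optimisation error. Hence $\Delta$ is the exact order of both the worst-case uniform gap and the minimax excess risk. In particular, restricting to scalar features changes the optimal rate.

The second result shows that, at rank one, an analysis specific to SGD cannot improve the order of (4) uniformly over initialisations, step sizes and training times. It is proved in Appendix A.5.

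**Theorem 3** *Let $F\ge3$, $v=\lfloor\log_2(F+1)\rfloor-1$ and $m\ge v^3$, and let $K$ have rank at least $v$. There are scalar features, a line metric, a distribution, and sample-independent $\Theta_0,\eta,T$ with the following property. With probability at least $1-20/v$ over $S$, SGD with true subgradients satisfies*
$$\mathbb E_{\rm SGD}\big[R(\Theta_T)-R_{\rm emp}(\Theta_T)\big]\ge\frac D{200}\sqrt{\frac vm}.$$

This construction uses coincident bins, which the assumptions of [DHN] permit.

## 6 Conclusion

In the setting of [DHN], the optimal generalisation rate that is uniform in training time is $D\sqrt{\log(eF)/m}$. At higher ranks the optimal uniform rate is $D\sqrt{\kappa(r,F)/m}$, capped at $D$, and the graph enters the bound only through $r$. We have not shown that SGD attains the higher-rank rates. Bounds that use weight norms or training time can still be smaller for short runs or large $r$.

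## A Appendix

Section A.1 lists the standard tools. Sections A.2 and A.3 prove the remaining upper bounds, and Sections A.4 and A.5 prove the lower bounds.

### A.1 Standard tools

**(T1) Empirical processes** (see Boucheron et al., 2013).

- Applying 1-Lipschitz maps coordinatewise does not increase $\mathbb E\sup_h\sum_i\varepsilon_ih_i$.
- This expectation is $\lesssim\sqrt m\int_0^\infty\sqrt{\log N(\alpha)}\,d\alpha$, where $N$ is the packing number in the empirical $L^2$ norm.
- For a binary class of VC dimension at most $v$, it is $\lesssim\sqrt{vm}$.
- A function of $m$ independent variables has variance at most $m$ if changing one variable changes it by at most $2$.

**(T2) Hyperplane counting.** A list of $M$ affine functions on $\mathbb R^s$ has at most $\sum_{i\le s}2^i\binom Mi$ sign vectors in $\{-,0,+\}^M$. The logarithm of this number is $\lesssim s\log(2+M/s)$.

**(T3) Gumbel-max identity.** For independent standard Gumbel variables $G_1,\dots,G_F$, the index $J_\Theta(a,G)=\arg\max_j(\theta_j\cdot a+G_j)$ has law $\operatorname{softmax}((\theta_j\cdot a)_j)$. The $G_j$ are almost surely distinct, and we break ties in favour of the larger $G_j$.

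**(T4)** (Clarkson & Shor, 1989). Among $k$ points in general position in $\mathbb R^3$, open half-spaces cut off $\lesssim ks^2$ subsets of size at most $s$, for $s\ge1$.

**(T5)** (Ajtai et al., 1982). A set of $k$ points in the plane carries at most $e^{O(k)}$ crossing-free straight-line graphs.

### A.2 General-rank bound: proof

Write $a_i=a_{x_i}$. Gluing an optimal transport plan to the coupling given by a shared $G$ shows that
$$|W(f(x_i,\Theta),y_i)-W(f(x_i,\Theta'),y_i)|\le D\,\mathbb P_G\big(J_\Theta(a_i,G)\ne J_{\Theta'}(a_i,G)\big).$$
Suppose $N\ge2$ loss vectors are pairwise more than $\alpha D$ apart in empirical $L^2$, where $\alpha\le1$. For a uniform index $i$ and an independent $G$, any two of the corresponding maximisers disagree with probability at least $\alpha^2$.

Draw $n=\lceil2\alpha^{-2}\log N\rceil$ independent pairs $(i,G)$. Since $\binom N2e^{-n\alpha^2}<1$, some draw distinguishes all $N$ parameters. On that draw, the maximisers are determined by the signs of at most $nF^2$ affine functions of $\Theta\in\mathbb R^{rF}$. By (T2), the number $t=(\log N)/(rF)$ satisfies
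$$t\lesssim\log(2+4F^2\alpha^{-2}t).$$
Hence $\log N\lesssim rF\log(F/\alpha)$. The entropy integral in (T1) proves Proposition 2. ∎

### A.3 Rank-three bound: proof

For a given $n$, put $\psi(s)=s\log(2+n/s)$. This function is increasing, and $\psi(cs)\le c\psi(s)$ for $c\ge1$.

**Lemma 3** *Take $n$ points in the plane with distinct abscissae and no three collinear. For $s\ge1$, they have at most $e^{O(\psi(s))}$ unlabelled partitions into at most $s$ parts with pairwise disjoint convex hulls.*

*Proof.* The *spine* of a non-singleton part is the segment joining its leftmost and rightmost points. Spines are pairwise disjoint. By (T5), there are $e^{O(\psi(s))}$ ways to choose the singletons, the endpoints and the spines.

The vertical segment from any remaining point to its own spine lies in its own hull, so it meets no other spine. The point therefore belongs to the part of the first spine above it or the first spine below it.

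Extend vertical walls from the endpoints until they hit a spine. This gives at most $3s+1$ trapezoids, possibly unbounded, and in each the two candidate parts are fixed. Two parts can be separated by a line. By (T2), a trapezoid with $n'$ points thus permits $(2+n')^{O(1)}$ assignments. By concavity of the logarithm, the product over trapezoids is $e^{O(\psi(s))}$. ∎

**Reductions.** On a line, the edge lengths in (3) sum to $D$. By contraction, Proposition 3 follows once we show, for each set $A$ of bins and all $a_1,\dots,a_m\in\mathbb R^3$, that
$$\mathbb E_\varepsilon\sup_\Theta\sum_i\varepsilon_i\,\mathbb P_G(J_\Theta(a_i,G)\in A)\lesssim\sqrt{mF}.\tag{5}$$
The left side is lower semicontinuous in $(a_i)$, so it suffices to treat a dense set of samples. Split the sample by the sign of the third coordinate, using $(a,\Theta)\mapsto(-a,-\Theta)$ for the negative group. We may then assume that $a_{i3}>0$ and that the points $z_i=(a_{i1},a_{i2})/a_{i3}$ satisfy the hypotheses of Lemma 3.

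By continuity, restrict $\Theta$ to a countable dense set on which the $\theta_j$ are in general position and, for each $i$, the scores $\theta_j\cdot a_i$ are distinct.

**Candidate lists.** Let $L=\lceil\log_2F\rceil$. For $0\le l\le L$, let $B_l$ contain the $\min(2^l,F)$ bins with largest $G_j$. Let $w_l(i)$ maximise $\theta_j\cdot a_i+G_j$ over $B_l$. For $l\ge1$, put
$$u_l(i)=\arg\max_{j\in B_{l-1}}\theta_j\cdot a_i,\qquad N_l(i)=\{j\in B_l:\theta_j\cdot a_i>\theta_{u_l(i)}\cdot a_i\}.$$
Then $N_l(i)\subseteq B_l\setminus B_{l-1}$. Every other bin of $B_l\setminus B_{l-1}$ has both a smaller score and a smaller offset than $u_l(i)$. Hence
$$w_l(i)\in\{w_{l-1}(i)\}\cup N_l(i).\tag{6}$$

Call $(u_l(i),N_l(i))$ the *type* of $i$ at level $l$. Each type is specified by strict affine inequalities in $z_i$, so different types occupy disjoint convex regions. Let $c_l=\sum(1+|N|)^2$, summed over the types $(u,N)$ that occur.

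Fix $\Theta$ and condition on $B_l$. If $|N|=s$, then $N\cup\{u\}$ consists of the top $s+1$ bins of $B_l$ in some direction. By (T4), there are $\lesssim2^l(s+1)^3$ possible pairs $(u,N)$. The set $B_l\setminus B_{l-1}$ is a uniform subset of $B_l$ of at most half its size, so it contains a given $N$ with probability at most $2^{-s}$. Therefore
$$\mathbb E_Gc_l\lesssim2^l\sum_{s\ge0}(s+1)^52^{-s}\lesssim2^l.$$
Put $\tau_l=1+c_1+\dots+c_l$ and $\Lambda(\Theta,G)=\sum_{l=1}^L2^{(L-l)/2}\tau_l$. It follows that
$$\sup_\Theta\mathbb E_G\Lambda(\Theta,G)\lesssim F.\tag{7}$$

**Counting.** Fix $G$ and $v\ge F$. Let $\mathcal H_v$ consist of the zero function and the functions $i\mapsto\mathbf 1[w_L(i)\in A]$ with $\Lambda(\Theta,G)\le v$. We claim that its VC dimension is $O(v)$. Every $\Theta$ involved satisfies $\tau_l\le v_l:=v2^{-(L-l)/2}$.

Fix a set $P$ of $n$ indices. If $N_l(i)\ne\emptyset$, call its best bin, with offsets included, the *challenger* of $i$. Define unlabelled partitions $\Pi_l$ of $P$, starting from $\Pi_0=\{P\}$. Indices with $w_l(i)=w_{l-1}(i)$ are grouped as in $\Pi_{l-1}$. The others are grouped by type and challenger. By (6), $w_l$ is constant on each part, and $|\Pi_l|\le\tau_l$.

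Given $\Pi_{l-1}$, the following data determine $\Pi_l$.

1. *The partition by type, and the size $s_Q$ of the candidate list of each part $Q$.* Lemma 3 allows $e^{O(\psi(v_l))}$ partitions. Since $\sum_Q(1+s_Q)\le v_l$, there are at most $2^{v_l}$ choices of sizes.

2. *The position of each challenger in its list, ordered by decreasing offset.* On a part $Q$ with $s_Q\ge1$, this is decided by at most $|Q|s_Q^2$ linear forms in the $4s_Q$ coordinates of the pairs $(\theta_j,G_j)$. By (T2) and concavity, the logarithm of the total number of choices is
$$\lesssim\sum_Qs_Q\log(2+|Q|s_Q)\lesssim\sum_Q\big[s_Q\log(2+|Q|/s_Q)+s_Q^2\big]\lesssim\psi(v_l).$$

3. *The set of indices at which the challenger wins.* Introduce four free variables for each part of $\Pi_{l-1}$, and four for each position in each list. There are at most $4v_l$ variables. Given the earlier data, each index is decided by one fixed linear form. By (T2), there are $e^{O(\psi(v_l))}$ choices.

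A bin may occur in several lists or parts. Treating its copies as independent variables only increases these counts.

Finally, the parts of $\Pi_L$ have at most $2^v$ binary labellings. Since $\psi(v2^{-t/2})\le(1+t)2^{-t/2}\psi(v)$, the logarithm of the number of restrictions of $\mathcal H_v$ to $P$ is
$$\lesssim v+\sum_l\psi(v_l)\lesssim\psi(v).$$
If $P$ is shattered, then $n\lesssim v\log(2+n/v)$, so $n\lesssim v$. This proves the claim.

**Averaging over the offsets.** Let $Z_v=\sup_{h\in\mathcal H_v}\sum_i\varepsilon_ih(i)$ for $v\in\{F,2F,4F,\dots\}$. By (T1), $\mathbb E_\varepsilon Z_v\le c\sqrt{vm}$ for an absolute constant $c$, and $\operatorname{Var}_\varepsilon Z_v\le m$.

Put $\lambda=2c\sqrt{m/F}$, so that $\mathbb E_\varepsilon Z_v\le\lambda v/2$. The inequality $(x-b)_+\le x^2/(4b)$ for $b>0$ gives $\mathbb E_\varepsilon(Z_v-\lambda v)_+\le m/(2\lambda v)$. Choosing the least admissible $v\ge\Lambda$ shows that, for all $\Theta$,
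$$\sum_i\varepsilon_i\mathbf 1[J_\Theta(a_i,G)\in A]\le\lambda\big(F+2\Lambda(\Theta,G)\big)+\sum_v(Z_v-\lambda v)_+.$$
Average over $G$, take the supremum over $\Theta$, and average over $\varepsilon$. By (7), the result is $\lesssim\lambda F+m/(\lambda F)\lesssim\sqrt{mF}$. This proves (5). ∎

### A.4 Uniform and minimax lower bounds: proof

Put $k=\lceil F/4\rceil$. The first $k$ bins lie in $[0,D/4]$ and receive colour $-1$. The last $k$ lie in $[3D/4,D]$ and receive colour $+1$. Let $\mu_\Theta(a)$ be the mean of the predicted histogram.

We construct $v\gtrsim\kappa(r,F)$ vectors $a_1,\dots,a_v\in\mathbb R^r$ such that, for every $\xi\in\{\pm1\}^v$, some $\Theta$ satisfies
$$\xi_l\big(\mu_\Theta(a_l)-D/2\big)\ge D/8\quad\text{for all }l.\tag{8}$$

**Rank one.** Take $v=1+\lfloor\log_8k\rfloor$ and $a_l=M^{-2l-1}$. Choose disjoint blocks of bins such that block $l$ has colour $\xi_l$ and the first $l$ blocks have total size $8^{l-1}$. Give block $l$ the parameter $-M^{2l}$, and give all remaining bins $-M^{2v+2}$.

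As $M\to\infty$, the prediction at $a_l$ tends to the uniform law on the first $l$ blocks. Block $l$ carries at least $7/8$ of this law. The limiting margin is therefore at least $5D/32$, which gives (8) for large $M$.

For higher ranks, it suffices to make the maximiser of $\theta_j\cdot a_l$ unique and of colour $\xi_l$, and then to scale up $\Theta$. The vectors below lie in an open half-space through the origin, so unused bins can be given arbitrarily low scores.

**Ranks two and three.** Take $v=k$ distinct unit vectors in an open quadrant of a plane. Give the $l$th bin of colour $c$ the parameter $(1+\rho c\xi_l)a_l$, with $\rho>0$ small.

**Rank four.** Suppose $k\ge2$, and put $L=\lfloor\log_2k\rfloor$. A *query* is a pair $(\alpha,\beta)$ of sign strings with $|\alpha|+|\beta|=L$, where $\alpha$ is nonempty and ends in $+1$. There are $L2^{L-1}$ queries. Given signs $\xi$ on the queries, extend them by requiring that flipping the last sign of $\alpha$ flips $\xi(\alpha,\beta)$.

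For $u\in\{\pm1\}^L$, define $w=w(u)\in\{\pm1\}^L$ recursively by
$$w_{s+1}=\xi(u_1\cdots u_{L-s},\;w_1\cdots w_s),\qquad0\le s<L.$$
Every pair $(\alpha,\beta)$ of total length $L$ has exactly one *matching* $u$, meaning that $u$ extends $\alpha$ and $w(u)$ extends $\beta$. This is clear when $\beta$ is empty. Inductively, $u$ matches $(\alpha,\beta c)$ exactly when it matches $(\alpha e,\beta)$, where $e$ is the unique sign with $\xi(\alpha e,\beta)=c$.

For any sign string, write $\phi(u)=\sum_ju_j4^{-j}$. Associate with each $u$ and each colour $c$ a separate bin of that colour. Give it the parameter $(s^2,s,t^2,t)$, where $s=\phi(u)$ and $t=\phi(w(u))-c\rho$. Give the query $(\alpha,\beta)$ the feature vector
$$\big(-16^{|\alpha|},\ 2\cdot16^{|\alpha|}\phi(\alpha),\ -16^{|\beta|},\ 2\cdot16^{|\beta|}\phi(\beta)\big).$$
Maximising the score is then equivalent to minimising
$$16^{|\alpha|}(s-\phi(\alpha))^2+16^{|\beta|}(t-\phi(\beta))^2.$$
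At $\rho=0$, this is at most $2/9$ for the matching $u$, and at least $16/9$ for every other $u$. For the matching $u$, the difference $\phi(w(u))-\phi(\beta)$ is nonzero and has sign $\xi(\alpha,\beta)$. For small $\rho>0$, the unique winner therefore has colour $\xi(\alpha,\beta)$.

**Larger ranks.** Place $\lfloor r/4\rfloor$ copies of the queries in orthogonal coordinate blocks, and concatenate the parameters of each bin. This gives $v\gtrsim rF\log F$. In the remaining case $r\ge4$, $k=1$, we have $F\le4$. Use the $r$ coordinate vectors, and give the bin of colour $c$ the parameter $c\xi$.

**The distributions.** Discard vectors if necessary, so that $\min(m,\kappa)\lesssim v\le m$. Choose $v$ independent rows of $K$, and solve for $X$ so that the corresponding rows of $KX$ are $a_1,\dots,a_v$.

Draw one of these vertices uniformly, together with a sign $\varepsilon$. The label is the point mass at $D$ if $\varepsilon=1$, and at $0$ otherwise. The loss at vertex $l$ is then $D/2-\varepsilon(\mu_\Theta(a_l)-D/2)$.

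For (a), let the signs be fair, so that $R\equiv D/2$. Let $S_l$ be the sum of the signs observed at vertex $l$. Since $\mathbb ES_l^2=m/v$ and $\mathbb ES_l^4\le4(m/v)^2$, Hölder's inequality gives
$$\tfrac12\sqrt{vm}\le\mathbb E\sum_l|S_l|\le\sqrt{vm}.\tag{9}$$
Applying (8) with $\xi_lS_l=|S_l|$ gives an expected uniform gap of at least $(D/16)\sqrt{v/m}$.

For (b), we use Assouad's method. Draw $\xi$ uniformly, and let the sign at vertex $l$ have mean $b\xi_l$, where $b=\sqrt{v/m}/12$. Flipping one coordinate of $\xi$ gives sample laws with Kullback–Leibler divergence at most $4mb^2/v$. By Pinsker's inequality, their total variation distance is less than $1/8$.

The mean $\hat\mu_l\in[0,D]$ predicted by any algorithm thus satisfies $\mathbb E[\xi_l(\hat\mu_l-D/2)]\le D/16$. By (8), its excess risk, averaged over $\xi$, is at least $bD/16$. Some $\xi$ therefore gives (b). ∎

### A.5 SGD lower bound: proof

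**Construction.** Split the bins into blocks $0,\dots,v$, of sizes $n_l=2^l$ for $l<v$ and $n_v=F-2^v+1\ge2^v$. Place the even blocks at $0$ and the odd blocks at $D$. As in A.4, choose $v$ vertices and arrange that $a_l=M^{-l}$ for $1\le l\le v$.

Let $Q_l(\Theta)$ be the mass that the prediction at vertex $l$ puts at the location of block $l$. Draw $l$ uniformly and a fair sign $\varepsilon$. The label puts mass $1/2+\gamma\varepsilon$ at that location and the rest at the other, where $\gamma=1/32$. The loss is $D|Q_l-1/2-\gamma\varepsilon|$, so
$$R(\Theta)\ge D\gamma\quad\text{for every }\Theta.\tag{10}$$

Let $\mathcal A\subset\mathbb R^F$ be the subspace of vectors that are constant on blocks and have sum zero. By symmetry and shift invariance, $\nabla Q_l\in\mathcal A$ at every point of $\mathcal A$. Hence SGD started in $\mathcal A$ stays there. Write $\vartheta_l$ for the parameter of block $l$, and use the coordinates $u_l=M^{-l}(\vartheta_{l-1}-\vartheta_l)$ on $\mathcal A$.

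At vertex $l$, measure the logits relative to block $l-1$. Block $k<l$ has logit $\sum_{k<j<l}M^{j-l}u_j$, and block $k\ge l$ has logit $-\sum_{l\le j\le k}M^{j-l}u_j$. As $M\to\infty$, it follows that
$$Q_l(u)\longrightarrow q_l(u_l):=\frac{\nu_l+n_le^{-u_l}}{2^l-1+n_le^{-u_l}}$$
in $C^1$ on compact subsets of $(0,\infty)^v$. Here $\nu_l$ counts the bins of earlier blocks that share the location of block $l$.

The block sizes give $q_l(0)\ge2/3$, $q_l(\infty)\le1/3$ and $q_l'<0$. Choose $0<\alpha<\beta$ with $q_l(\alpha)>5/8$ and $q_l(\beta)<3/8$ for all $l$. Put $\mathcal B=[\alpha,\beta]^v$, and define $\Theta_0$ by $q_l(u_l)=1/2$. Fix $M$ so large that:

- the Jacobian of $Q=(Q_1,\dots,Q_v)$ is invertible throughout $\mathcal B$;
- $\max_l|Q_l-1/2|\ge1/8$ on the boundary of $\mathcal B$;
- $\max_l|Q_l(\Theta_0)-1/2|<1/(128v)$.

**A good sample.** Let $N_l$ count the observations at vertex $l$, let $S_l$ be their sign sum, and put $Z=\sum_l|S_l|$. We have $\operatorname{Var}Z\le m$ and $\operatorname{Var}N_l\le m/v$. By (9), Chebyshev's inequality and $m\ge v^3$, with probability at least $1-20/v$,
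$$\min_lN_l\ge\frac m{2v},\qquad\tfrac14\sqrt{vm}\le Z\le\tfrac54\sqrt{vm}\le\frac{5m}{4v}.$$
Fix such a sample.

Write $R_{\rm emp}=\Psi\circ Q$. The function $\Psi$ is a sum of convex piecewise linear functions of single coordinates, with slopes in $(D/m)\mathbb Z$. Its minimum is $\Psi_*=D\gamma(1-Z/m)$. On the boundary of $\mathcal B$,
$$R_{\rm emp}\ge\Psi_*+\frac D{2v}\Big(\frac18-\gamma\Big)\ge D\gamma+\frac D{128v}>R_{\rm emp}(\Theta_0).\tag{11}$$

**The subgradient flow.** The map $Q$ has bounded first and second derivatives. So there are constants $B,\rho$, independent of the sample, such that every sample loss is $B$-Lipschitz and becomes convex after adding $\frac\rho2\|\Theta\|^2$. The same holds for $R_{\rm emp}$. For such a function there is an absolutely continuous curve $\varphi$ in $\mathcal A$, starting at $\Theta_0$, with
$$\varphi'\in-\partial R_{\rm emp}(\varphi),\qquad(R_{\rm emp}\circ\varphi)'=-\|\varphi'\|^2$$
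almost everywhere (Brézis, 1973). By (11), this curve stays in $\mathcal B$.

By compactness, the Jacobian $Q'$ has least singular value at least some $\sigma>0$ on $\mathcal B$, measured in the Euclidean metric of $\mathcal A$. Wherever $\Psi>\Psi_*$, every subgradient of $\Psi$ has norm at least $D/m$. The chain rule $\partial R_{\rm emp}=(Q')^\top\partial\Psi$ now shows that the empirical risk decreases at rate at least $(\sigma D/m)^2$ until it equals $\Psi_*$. It reaches this value by a time $s_*$ that does not depend on the sample.

**From the flow to SGD.** Take $\eta=s_*/T$ and put $e_t=\Theta_t-\varphi(t\eta)$. The stochastic subgradient has norm at most $B$, and its conditional mean $\bar g_t$ lies in $\partial R_{\rm emp}(\Theta_t)$. Weak convexity gives
$$\langle\Theta_t-\varphi(s),\,\bar g_t+\varphi'(s)\rangle\ge-\rho\|\Theta_t-\varphi(s)\|^2.$$
For $t\eta\le s\le(t+1)\eta$, we also have $\|\varphi(s)-\varphi(t\eta)\|\le B\eta$. Expanding one update therefore yields
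$$\mathbb E\|e_{t+1}\|^2\le(1+4\rho\eta)\,\mathbb E\|e_t\|^2+8B^2\eta^2+4\rho B^2\eta^3.$$
Since $e_0=0$, we get $\mathbb E\|e_T\|^2\to0$ as $T\to\infty$, uniformly over good samples. Together with (10), this gives
$$\mathbb E_{\rm SGD}[R(\Theta_T)-R_{\rm emp}(\Theta_T)]\ge\frac{D\gamma Z}m-o(1)\ge\frac D{128}\sqrt{\frac vm}-o(1).$$
A sufficiently large $T$ proves Theorem 3. ∎
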